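# Characterizing Decidable Synthesis of Manufacturing Controllers for Replicable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

In manufacturing as a service, a facility must decide whether its resources can be orchestrated to follow a new recipe. For ConGolog programs over Situation Calculus action theories, this is known to be decidable when the theories are bounded. We determine which other resources can be admitted. We assume complete information and recipes over bounded theories. Resources can stay idle, expose their action preconditions to tests, and be installed in several copies alongside bounded ones. For arbitrary resource theories, synthesis is then decidable exactly when the underlying games have computable finite bisimulation quotients. For theories without interpreted symbols, it is decidable exactly when every resource can be compiled into an observationally equivalent bounded one. If moreover states are finite and all fluents can be tested, two copies of any unbounded resource, with one bounded resource, make synthesis undecidable. The number two is optimal. The main tool is a doubling theorem, which turns any reachability game on which backward iteration fails to converge in finitely many steps into an undecidability proof.

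## 1 Introduction

In manufacturing as a service, a facility receives the recipe of a product it has never made and must decide whether to bid for it. It can bid if there is a *process plan controller* that answers each abstract task with operations of its machines, whichever way the recipe unfolds. Finding such a controller is a form of behavior composition (De Giacomo, Patrizi, and Sardina 2013).

De Giacomo et al. (2018; 2022) gave this problem a first-order formulation. Each resource has its own action theory, the recipe and the resources run ConGolog programs, and a controller exists when the facility simulates the recipe. They proved decidability for *bounded* theories, whose states mention at most a fixed number of objects. This excludes a record of the tags issued so far, a buffer of unlimited capacity, or an unbounded measure of tool life. One would like to know which such resources can be added.

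Existing undecidability results do not answer this question. They construct particular theories that simulate counter machines (e.g., Abdulla et al. 2016), or classify a particular family of storage devices (see Sağlam and Zetzsche 2026). They leave room for a resource that is unbounded and yet harmless, because it only accumulates, only counts down, or behaves too irregularly to be programmed.

In this paper we settle the question for resources that may be installed more than once. We fix a *catalogue* of resources and consider all facilities built from copies of them and from bounded resources. We assume complete information, that recipes have bounded theories, that resources can idle, and that programs can test whether an action is possible. We prove the following.

1. For arbitrary resources, including those with arithmetic, synthesis is decidable if and only if every finite-control game over these facilities has a computable finite bisimulation quotient (Theorem 2).
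2. For *relational* resources, which use no interpreted symbols, synthesis is decidable if and only if an algorithm compiles each resource into an observationally equivalent bounded one. Four copies of a resource with no bounded equivalent give undecidability (Theorem 3).
3. For relational resources with finite states whose fluents can all be tested, two copies of *any* unbounded resource give undecidability. One copy need not (Theorem 4).

Each undecidability result concerns one fixed facility, consisting of the copies and a single bounded resource. Only the recipe varies. All three rest on a doubling theorem (Theorem 1): if backward iteration does not converge finitely for some game over a facility, then two copies of that facility can simulate counter machines.

Henzinger, Majumdar, and Raskin (2005) relate finite bisimulation quotients to the termination of particular symbolic procedures. We show that, for classes closed under composition, such quotients are necessary for every procedure. For a single system, even finite convergence of all fixpoints does not give a finite quotient (Bruse, Sälzer, and Lange 2021). The results closest in spirit are those of Zetzsche, Kuske, and Lohrey (2017) and Bojańczyk et al. (2020), who obtain undecidability from an arbitrary non-regular language. Their arguments quantify over words, so a computation can be stored and read again. A resource can only be run forward, and its state cannot be copied or restored.

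We use stage comparison (Moschovakis 1974) and the coding of counters by prime exponents (Minsky 1967; Conway 1987). Undecidability for games on decreasing heaps is due to Larsson and Wästlund (2013). The decidable classes of Zarrieß and Claßen (2016) and Hofmann and Claßen (2025) restrict programs to ground actions, and so lie outside our setting.

## 2 Situation Calculus

We use the Situation Calculus (Reiter 2001) over an infinite set $\Delta$ of objects, infinitely many of which are named by constants. A *basic action theory* (BAT) has finitely many action types and fluents, with their precondition and successor state axioms. Information is complete: each theory comes with a fixed model, which may interpret situation-independent symbols such as those of arithmetic.

A *history* is a finite sequence of ground actions executable from $S_0$. Its *state* is the set of fluent facts true at its end. By *regression*, a first-order property of the state after a fixed sequence of action types is a first-order property of the current state and the action arguments.

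Programs are written in recursion-free ConGolog (De Giacomo, Lespérance, and Levesque 2000), with the synchronized concurrency $\delta_1|||\delta_2$ of De Giacomo et al. (2018). We write $\phi?$ for a test, which takes no step of its own, and $\pi x.\delta$ for the choice of an argument. We need one known fact (De Giacomo et al. 2016; 2018). A program configuration consists of one of finitely many program counters and the values of finitely many pick variables. Its steps and its finality are computable first-order conditions on these values, built from tests and action preconditions.

## 3 Modelling Manufacturing as a Service

### Resources

**Definition 1 (Resource).** A *resource* is a BAT with a finite set of *sensors*, the situation-suppressed formulas through which it can be tested. The precondition of every action type is a sensor. There is an action $\mathit{nop}$, always possible and without effect, which we omit from histories. The resource is *transparent* if every fluent is a sensor.

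Two resources are *equivalent* if they have the same action types, sensor names and histories, and each sensor has the same extension in both after each history.

In De Giacomo et al. (2018) tests may mention any fluent, so resources are transparent. Sensors also let us treat machines whose internal state is hidden.

**Definition 2 (Relational and bounded resources).** A resource is *relational* if its axioms and sensors use only fluents, equality and a finite set $C$ of constants, and its initial state is a finite set of facts over $C$. An object outside $C$ is *active* in a state if it occurs in a fact. A relational resource is *bounded* if, for some $b$, no state has more than $b$ active objects.

The histories and sensors of a relational resource are invariant under *renamings*, the permutations of $\Delta$ that fix $C$. Bounded theories are given together with a bound. Whether a given $b$ is a bound can be decided by exploring states up to renaming (De Giacomo, Lespérance, and Patrizi 2016).

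**Example 1.** A *registry* has a fluent $\mathit{Issued}(x)$, initially empty, and an action $\mathit{issue}(x)$ that adds a tag not yet issued. It is relational, transparent and unbounded.

A *tool* has an integer life, initially zero. The action $\mathit{coat}$ adds one unit and is possible only before the first use. The action $\mathit{use}$ removes one unit and is possible when life is positive. Its only sensors are these two preconditions. □

### Facilities and recipes

A *facility* $F=R_1\times\dots\times R_n$ is a tuple of resources over the same objects. A compound action has one action, possibly $\mathit{nop}$, for each resource. It is possible when its components are, and each component affects its own resource. A situation of $F$ is thus a tuple of histories.

A *test* over $F$ is a first-order formula over the sensors of its resources, equality and constants. Shared equipment can be modelled as a further resource, and restrictions on cooperation as tests.

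An *instance* over $F$ consists of:

- an *available program* $\delta_1|||\cdots|||\delta_n$ over the actions and tests of $F$;
- a *recipe*, which is a program over a bounded BAT whose actions we call *tasks*, and whose tests may also mention *observations*;
- a *mapping*, which assigns a program $\delta_T(\mathbf x)$ over $F$ to each task $T(\mathbf x)$, and a test over $F$ to each observation.

Observations are evaluated in the current situation of the facility.

## 4 Orchestration via Simulation

**Definition 3 (Realizability).** A *simulation* is a relation between configurations of the recipe and of the available program such that, for each related pair:

1. if the recipe is final, so is the available program;
2. every step of the recipe by a task $T(\mathbf o)$ is matched by finitely many steps of the available program, which form a complete execution of $\delta_T(\mathbf o)$ and lead to a related pair.

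The recipe is *realizable* if some simulation relates the initial configurations.

A *catalogue* $\mathcal C$ is a set of resources given by finite descriptions. A facility is *over* $\mathcal C$ if each of its resources is in $\mathcal C$ or is bounded. Realizability is *decidable over* $\mathcal C$ if one algorithm solves all instances over such facilities.

### Games

**Definition 4 (Game).** A *game* over $F$ has $k$ registers and finitely many *locations*, each owned by Target or System. It has finitely many *rules* $(l,\phi(\mathbf x,\mathbf y),\alpha(\mathbf y),l')$, where $\phi$ is a test and $\alpha$ a compound action.

A *position* $(l,\mathbf o,s)$ consists of any location, any $\mathbf o\in\Delta^k$ and any situation of $F$. The owner of $l$ may move to $(l',\mathbf o',do(\alpha(\mathbf o'),s))$ by a rule for which $\phi(\mathbf o,\mathbf o')$ holds in $s$ and $\alpha(\mathbf o')$ is possible. Target wins a play if it reaches a System position with no move. System wins every other play.

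The initial position has a designated location, a fixed constant in every register, and empty histories. A rule is *idle* if its action consists of $\mathit{nop}$s. A location is *dead* if it has no rules.

**Lemma 1.** *From an instance over $F$ one can compute a game over $F$ such that the recipe is realizable iff the initial position satisfies*
$$\Phi=\nu X.\mu Y.\,(\mathit{turnT}\wedge[-]X)\vee(\mathit{turnS}\wedge\langle-\rangle Y),$$
*where $\mathit{turnT}$ and $\mathit{turnS}$ give the owner of the location.*

*Proof.* This is the arena of De Giacomo et al. (2018). Locations store the counters of the recipe, the available program and the pending task's program, and the isomorphism type of the recipe's state. Registers store the pick variables, the task's arguments and the active objects of that state.

Target's rules are the steps of the recipe, plus a move to a dead System location when condition 1 fails. System's rules are the common steps of the available program and the task's program, plus a return of the turn when the latter is final. Then $\Phi$ restates Definition 3. □

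**Lemma 2.** *For each $k$ there is a bounded resource $P_k$ with the following property. For every $F$ there are an available program and a mapping for $F\times P_k$ such that, from any game over $F$ with $k$ registers, one can compute a recipe that is realizable iff Target does not win from the initial position.*

*Proof.* The resource $P_k$ displays one tuple $(l,\mathbf x,e,\mathbf y)$: a location, the register values, a proposed rule and proposed new values. Locations and rules are named by constants, and $e=\bot$ means that nothing is proposed. An action $\mathit{set}$ overwrites the tuple. Initially it shows the initial location, whose name is the same in all games, the initial register values, and $e=\bot$.

Every resource runs the program that iterates an arbitrary action. The available program therefore allows all possible steps and is always final. Every sensor is an observation. The recipe has no fluents of its own, and its tasks are always possible. They are mapped as follows, with $\mathit{nop}$ for resources not mentioned and one task $\mathit{run}_\alpha$ for each combination $\alpha$ of action types:
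$$\begin{aligned}
\mathit{run}_\alpha(\mathbf z,l,\mathbf y)&\mapsto \alpha(\mathbf z)\cup\{\mathit{set}(l,\mathbf y,\bot,\mathbf y)\},\\
\mathit{ask}(l,\mathbf x)&\mapsto \pi e,\mathbf y.\ (e\neq\bot)?\,;\mathit{set}(l,\mathbf x,e,\mathbf y),\\
\mathit{fail}&\mapsto \mathit{False}?.
\end{aligned}$$

The recipe repeatedly reads the display and acts as follows.

- At a Target location, it picks a legal move and runs it.
- At a System location with $e=\bot$, it performs $\mathit{ask}$.
- At a System location with $e\ne\bot$, it runs the proposed move if that move is legal, and performs $\mathit{fail}$ otherwise.

Legality is a test, because preconditions are sensors. The task $\mathit{fail}$ cannot be matched, and the facility has a choice only in answering $\mathit{ask}$. So a simulation exists iff System can avoid ever being without a legal move. □

### Ranks

The *rank* of a position is an ordinal or $\infty$, and satisfies
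$$\mathrm{rk}(u)=\begin{cases}\min\{\mathrm{rk}(v)+1: u\to v\}&\text{if Target owns }u,\\ \sup\{\mathrm{rk}(v)+1: u\to v\}&\text{if System owns }u.\end{cases}$$
Here $\min\emptyset=\infty$, $\sup\emptyset=0$ and $\infty+1=\infty$. These equations have exactly one solution, since they determine the positions of rank at most $\beta$ by induction on $\beta$. Target wins from $u$ iff $\mathrm{rk}(u)<\infty$. Backward iteration finds, at stage $n$, the positions of rank at most $n$.

A position of finite rank $n+1$ has a successor of rank $n$. So the finite ranks that occur form an initial segment of $\mathbb N$.

**Definition 5 (Divergence).** A game *converges* if its finite ranks are bounded. Otherwise it *diverges*, and every natural number is the rank of some position.

## 5 Doubling a Facility

**Theorem 1.** *If some game over $F$ diverges, then for some $k$ realizability is undecidable for the facility $F\times F\times P_k$, with a fixed available program and mapping. If the game has only idle rules, the same holds for $F\times P_k$.*

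We use the rank of a position as a stored number. Since a resource cannot be restored, we can only count on lowering this number, and checking its value destroys it. The two copies will take turns holding the current value, and System will be allowed one final check.

Fix a diverging game $G$. Give every Target location an idle loop that keeps the registers, which changes no rank. Products below are ordinal products. Thus $a\cdot(\lambda+n)=\lambda+an$ when $a\geq1$ and $n$ are finite and $\lambda$ is zero or a limit.

**Lemma 3.** *Given $a,c\ge1$ and $b,d\ge0$, one can compute a game over $F\times F$, with two banks of the registers of $G$, that Target wins from a pair $(u,v)$ of positions of $G$ iff*
$$\mathrm{rk}(u)<\infty\quad\text{and}\quad a\cdot\mathrm{rk}(u)+b\le c\cdot\mathrm{rk}(v)+d .$$

*Proof.* Insert $a-1$ forced idle steps after every move of $G$, and $b$ forced idle steps before play begins. Left multiplication by $a$ commutes with $\min$ and $\sup$. By uniqueness of ranks, the resulting game $H$ has rank $a\cdot\mathrm{rk}(u)+b$ at the start corresponding to $u$. Define $H'$ likewise from $c,d$. It remains to compare ranks in $H$ and $H'$, and from now on ranks refer to these games.

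The *race* alternates a move of $H$ on the first copy with a move of $H'$ on the second. A move of $H$ is chosen by the owner of the position. A move of $H'$ is chosen by the owner's opponent. The rank equations give two facts about either game:

- At a position of ordinal rank, either System is stuck or Target can force a smaller rank.
- At a position of rank greater than an ordinal $\beta$, System is not stuck and can force rank at least $\beta$.

Suppose $\mathrm{rk}(u)\le\mathrm{rk}(v)$ and $\mathrm{rk}(u)<\infty$. Unless System is stuck, Target forces $u'$ with $\mathrm{rk}(u')<\mathrm{rk}(u)\le \mathrm{rk}(v)$. Playing System's role in $H'$, Target then forces $v'$ with $\mathrm{rk}(v')\ge\mathrm{rk}(u')$. Target wins by induction on $\mathrm{rk}(u)$.

If $\mathrm{rk}(u)=\infty$, System keeps the first rank equal to $\infty$. It always has a move in $H'$, thanks to the idle loops.

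Finally, suppose $\mathrm{rk}(v)<\mathrm{rk}(u)<\infty$. System forces $u'$ with $\mathrm{rk}(u')\ge\mathrm{rk}(v)$. Playing Target's role in $H'$, it forces $v'$ with $\mathrm{rk}(v')<\mathrm{rk}(v)$, unless its opponent is stuck. The strict inequality is preserved, so System is never stuck. □

A *descent program* is a finite directed graph with distinct start and halt nodes. Each edge carries an equation $an+b=cn'+d$ with $a,c\ge1$ and $b,d\ge0$. A *run* is a path from start to halt, with a natural number at each visit, such that consecutive numbers $n,n'$ satisfy the equation of their edge.

**Lemma 4.** *From a two-counter machine $M$, started with empty counters, one can compute a descent program such that:*

1. *if the program has a run, then $M$ halts;*
2. *if $M$ halts, then the program has a run whose numbers never increase.*

*Proof.* There is a node for each instruction. A positive number $n$ at such a node encodes the counters by the exponents of $2$ and $3$ in $n$. For the counter with prime $p$:

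- an increment is an edge $pn=5n'$;
- a decrement is an edge $n=pn'$;
- a successful zero test is, for each $j$ with $0<j<p$, a path of two edges $n=pn'+j$ and $pn'+j=5n''$ through a new node.

The program starts with a zero test for each counter.

A zero test can be passed only if $p\nmid n$, and it then divides $n$ by $5$. So in any run the first number is positive, the counters start at zero, and the instruction nodes follow the computation of $M$. This proves 1.

If $M$ halts in $t$ steps, start from $5^{t+2}$. Each instruction consumes at most one factor $5$, so all numbers are integers. Increments and decrements lower $n$. In a zero test $n\ge5$, and hence $n\ge n'\ge(n-2)/3\ge n/5=n''$. □

*Proof of Theorem 1.* Given $M$, we build a game $G_M$ over $F\times F$. It has a bank of registers for each copy, large enough for $G$ and for the arguments of any action. Its locations record a location of $G$ for each copy.

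In a *set-up phase*, Target performs any possible actions on the two copies, and then chooses locations and register values. It can thus select any two positions of $G$. Play continues at the start node of the descent program, with the first copy called *current*.

At the halt node, System is stuck. At any other node, a round is played:

1. Target chooses an outgoing edge, with equation $an+b=cn'+d$.
2. Target makes as many moves of $G$ as it wishes on the non-current copy, regardless of who owns them. Let $u$ be the position of the current copy and $v$ that of the other.
3. System may start the race for $a\cdot\mathrm{rk}(u)+b\le c\cdot\mathrm{rk}(v)+d$, or the race for the reverse inequality with the copies exchanged. Otherwise play follows the edge, and the other copy becomes current.

Suppose $M$ halts, and take a run $n_0\ge n_1\ge\dots\ge n_t$. Since $G$ diverges, Target can put both copies at a position of rank $n_0$. At the start of round $i$, the non-current copy has rank $n_0$ or $n_{i-2}$, so Target can lower it to $n_i$. Both races are then won by Target. If System never starts one, play reaches the halt node.

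Suppose $M$ does not halt. System starts a race whenever it can win one. If it does not start one, then by Lemma 3 both ranks are ordinals and
$$a\cdot\mathrm{rk}(u)+b=c\cdot\mathrm{rk}(v)+d.$$
Write the ranks as $\lambda+n$ and $\lambda'+n'$, with $\lambda,\lambda'$ zero or limits. Comparing finite parts gives $an+b=cn'+d$. The current copy does not move during a round, so a play reaching the halt node would yield a run. By Lemma 4 there is none, and System wins.

Thus Target wins $G_M$ iff $M$ halts. The number of registers does not depend on $M$, so Lemma 2 gives the first claim.

If $G$ has only idle rules, nothing is executed after the set-up phase. The two register banks can then share one copy of $F$. Target's strategy still works, since it starts both banks at the same position. □

**Example 2.** Over one tool, consider the game in which Target must use the tool until this becomes impossible. It diverges, so two tools and a bounded resource make realizability undecidable. With one tool and any bounded resources, the game of Lemma 1 is bisimilar to a computable one-counter system, on which $\Phi$ is decidable (Walukiewicz 2001). The second copy in Theorem 1 is therefore needed. □

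## 6 Controller Synthesis and Finite Abstraction

We compare the positions of a game by bisimulation, labelling each position by its location.

**Definition 6 (Finite abstraction).** A game has a *finite abstraction* if bisimilarity has finitely many classes on its positions. The abstraction is the quotient graph, with the class of the initial position marked.

**Lemma 5.** *If every game over $F\times F$ converges, then every game $G$ over $F$ has a finite abstraction. It can be computed from $G$ with an oracle for the winner of games over $F$.*

*Proof.* Play the bisimulation game of $G$ over $F\times F$. At a pair of positions with different locations, System is stuck. Otherwise Target moves on one copy and System answers on the other.

Let $\sim_n$ be $n$-step bisimilarity. By induction, $u\not\sim_n v$ iff the pair $(u,v)$ has rank at most $2n$. Convergence gives $\sim_n\,=\,\sim_{n+1}$ for some $n$, and this relation is bisimilarity. It has finitely many classes because there are finitely many locations.

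For a modal formula $\chi$ over locations, the oracle decides whether $\chi$ holds at the initial position: use the evaluation game, with Target as verifier. With a set-up phase in front, it decides whether $\chi$ holds at some position.

Each class of $\sim_n$ is defined by a modal formula from a computable finite list. List the nonempty classes for $n=0,1,\dots$ until their number stops growing. Then find the edges of the quotient by asking about the formulas $\chi\wedge\langle-\rangle\chi'$, and find the initial class. □

**Theorem 2.** *Let $\mathcal C$ be any catalogue. Realizability is decidable over $\mathcal C$ iff every game over every facility over $\mathcal C$ has a finite abstraction, computable from the facility and the game.*

*Moreover, if some game over a facility $F$ has no finite abstraction, then realizability is undecidable for $F^4\times P_k$, for some $k$.*

*Proof.* If a game over $F$ has no finite abstraction, some game over $F^2$ diverges by Lemma 5. Theorem 1 then gives the last claim.

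Suppose realizability is decidable over $\mathcal C$. For every $F$ over $\mathcal C$, the facility $F^4\times P_k$ is also over $\mathcal C$. So all games over $F^2$ converge. Lemma 2 supplies the oracle, and Lemma 5 computes the abstractions.

Conversely, $\Phi$ is invariant under bisimulation. It can therefore be evaluated on the finite abstraction of the game of Lemma 1. □

All approximants of $\Phi$ are unions of bisimilarity classes. So whenever any algorithm decides realizability over a catalogue, the plain fixpoint iteration of Sardina and De Giacomo (2009) and De Giacomo et al. (2018) stabilizes, on executable situations, after finitely many steps.

The argument also applies outside the Situation Calculus. Let $\mathcal T$ be a transition system with finitely many labels and propositions, all of whose states are reachable from its initial state. In a game over $\mathcal T^n$ there are no registers. A rule tests propositions of the components, and may move one component along a transition with a given label, chosen by the owner of the location.

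**Corollary 1.** *If $\mathcal T$ is not bisimilar to a finite system, the winner of games over $\mathcal T^4$ is undecidable.*

*Proof.* Neither the construction of $G_M$ nor Lemma 5 needs actions to be deterministic, and neither introduces registers here. Take the game over $\mathcal T$ with a location for each label, entered by a transition with that label, and a location for each proposition, entered by an idle rule testing it. Bisimilar positions have bisimilar states, so this game has no finite abstraction. Hence a game over $\mathcal T^2$ diverges, and $G_M$ is a game over $\mathcal T^4$. □

## 7 Bounded Action Theories

We now show that, for relational resources, the bounded theories account for all decidable catalogues.

### Resources with hidden state

For histories of a resource, write $h\equiv h'$ if they have the same executable continuations, and all sensors agree after each continuation.

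**Lemma 6.** *If every game over $R\times R$ converges, there is $N$ such that every history of $R$ is $\equiv$-equivalent to one of length at most $N$.*

*Proof.* In the *distinguishing game*, Target applies the same possible actions to both copies, and wins when a sensor has different extensions. Since preconditions are sensors, Target wins from $(h,h')$ iff $h\not\equiv h'$. The rank is one more than the length of a shortest distinguishing continuation. By convergence there is $m$ such that inequivalent histories are distinguished within $m$ actions.

In a second game, Target runs the first copy for as long as it wishes, and then claims that the copies are equivalent. System may now apply at most $m$ common actions. If it exhibits a sensor that differs, play moves to a dead Target location. Otherwise System becomes stuck. So Target wins after the claim iff the claim is true.

Start with the first copy at the empty history and the second at $h$. The rank is finite, since Target can replay $h$. It is at least the length of a shortest history equivalent to $h$. Convergence gives $N$. □

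**Theorem 3.**

1. *If a relational resource $R$ is not equivalent to a bounded one, then realizability is undecidable for $R^4\times P_k$, for some $k$.*
2. *Realizability is decidable over a catalogue of relational resources iff some algorithm turns each of its resources into an equivalent bounded one.*

*Proof.* For 1, by Theorem 1 it suffices to build a bounded equivalent when all games over $R\times R$ converge. We follow the Myhill–Nerode construction for nominal sets (Bojańczyk, Klin, and Lasota 2014).

Renamings act on the set $Q$ of $\equiv$-classes, and by Lemma 6 there are finitely many orbits. A finite set $S\subseteq\Delta\setminus C$ *supports* $q\in Q$ if every renaming that fixes $S$ pointwise fixes $q$. The objects of any history in $q$ give a support. We use the standard fact that an element with a finite support has a least one.

Choose orbit representatives $q_1,\dots,q_t$, with $q_1$ the class of the empty history. Let $\mathbf e_i$ enumerate the least support of $q_i$. For a tuple $\mathbf x$ of distinct objects outside $C$, of the same length as $\mathbf e_i$, let $q_i[\mathbf x]$ be the image of $q_i$ under a renaming that sends $\mathbf e_i$ to $\mathbf x$. This is well defined, and $\mathbf x$ enumerates its least support.

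The new theory has fluents $F_1,\dots,F_t$. It represents a class $q$ by all facts $F_i(\mathbf x)$ with $q_i[\mathbf x]=q$. Initially only the nullary fluent $F_1$ holds.

The relation "$A(\mathbf y)$ leads from $q_i[\mathbf x]$ to $q_j[\mathbf z]$" is invariant under renamings. It is therefore defined by a formula $\tau_{i,A,j}$ that uses only equality and $C$. The successor state axioms say
$$F_j(\mathbf z,do(A(\mathbf y),s))\ \leftrightarrow\ \bigvee_i\exists\mathbf x.\ F_i(\mathbf x,s)\wedge\tau_{i,A,j}(\mathbf x,\mathbf y,\mathbf z).$$
Sensors, including preconditions, are defined in the same way. This resource is equivalent to $R$. Its active objects form the least support of the current class, so it is bounded.

For 2, suppose realizability is decidable, and let $R$ be in the catalogue. By 1 it has a bounded equivalent. Enumerate the bounded resources $B$ with the same action types and sensor names. By Lemma 2 we can decide the distinguishing game over $R\times B$ from its initial position. Return the first $B$ for which Target loses.

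Conversely, replacing resources by equivalent ones preserves realizability, and the bounded case is decidable (De Giacomo et al. 2018; 2022). □

### Transparent resources

When all fluents can be tested, the characterization becomes boundedness itself, and we obtain the exact number of copies.

**Theorem 4.** *Let $R$ be a transparent relational resource whose states are finite. If $R$ is not bounded, then realizability is undecidable for $R\times R\times P_k$, for some $k$.*

**Example 3.** One copy is not enough. Take a game over one registry and any bounded resources. Record the location and, up to renaming, the registers and the states of the bounded resources. Record also which of their objects and of the game's constants are issued, and the number of issued tags up to a sufficiently large threshold. This number never decreases, so these data give a computable finite abstraction. Realizability is decidable by Lemma 1. □

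Fix $R$ as in the theorem, and let $r\geq1$ bound the arities of its fluents and actions. Two objects outside $C$ are *twins* in a state if exchanging them preserves all facts. This is a first-order definable equivalence relation. The inactive objects outside $C$ form the *outer* class, and the classes of active objects are *inner*. We regard each constant of $C$ as a class of its own.

If states have many classes, we superpose two of them to define long paths. Covers, used below, are a form of the near-twins of Gajarský et al. (2020). See Braunfeld and Laskowski (2022) for related results on expanding a structure by non-unary relations.

**Lemma 7.** *If the number of classes in the states of $R$ is unbounded, then some game over $R\times R$ with only idle rules diverges.*

*Proof.* It suffices to find a test, with parameters, that defines graphs with arbitrarily large finite distances. The game in which Target walks along edges from one register value to another then diverges.

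*Finding a ladder.* Let $S$ be a set of more than $r+1$ active objects, no two of them twins. There are distinct $a,b\in S$, a fluent atom $\phi$ and a tuple $\mathbf z$ avoiding $a,b$ such that $\phi(a,\mathbf z)$ and $\phi(b,\mathbf z)$ differ. Otherwise any element of $S$ could be replaced, in any fact, by an element of $S$ not occurring in that fact. Using a third element as a temporary, we could then exchange any two elements of $S$.

Split $S\setminus\mathbf z$ by the truth of $\phi(\cdot,\mathbf z)$ and keep the larger part. Let $a_1$ be whichever of $a,b$ is not kept, and repeat in the kept part. This gives arbitrarily long sequences in which the $i$-th atom and tuple separate $a_i$ from every later $a_j$. Every entry of such a tuple occurs in a fact.

Apply the pigeonhole principle, the sunflower lemma and Ramsey's theorem. We obtain a literal $\psi$ and a number $\ell$ such that, for every $m$, some state has a parameter tuple $\mathbf f$ and disjoint *blocks* $B_i=(a_i,\mathbf z_i)$, $1\le i\le m$, with these properties:

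- Each block consists of $\ell$ distinct active objects outside $\mathbf f$.
- $\psi(a_i,\mathbf z_i,\mathbf f)$ holds, and $\psi(a_j,\mathbf z_i,\mathbf f)$ fails for $j>i$. In particular $\ell\ge2$.
- On $Z=\bigcup_iB_i$, the truth of $\psi(x,\mathbf z,\mathbf f)$ depends only on the places of the arguments in their blocks and on the order relations, including equalities, among their block indices.

*Superposing the copies.* Put the first copy in this state. Put the second in its image under a renaming that:

- maps $a_i$ to $a_{i+1}$, cyclically;
- fixes $\mathbf f$ and the rest of $Z$;
- sends all other active objects to inactive ones.

Then $Z$ is definable: it consists of the objects outside $\mathbf f$ that are active in both copies.

Work first in the first copy. For distinct $x,y\in Z$, a *witness* is a tuple $\mathbf z$ over $Z\setminus\{x,y\}$ on which $\psi(x,\mathbf z,\mathbf f)$ and $\psi(y,\mathbf z,\mathbf f)$ differ. A *cover* is a subset of $Z$ meeting every witness. Let $\mathrm{cov}(x,y)$ be the least size of a cover. Then
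$$\mathrm{cov}(a_i,a_{i+1})\le2\ell,\qquad \mathrm{cov}(x,z)\le\mathrm{cov}(x,y)+\mathrm{cov}(y,z)+1 .$$
The first holds because $B_i\cup B_{i+1}$ is a cover. For the second, take the union of two covers and $\{y\}$.

*Case 1: $\mathrm{cov}(a_i,a_j)$ is unbounded as $m,i,j$ vary.* Join $x$ and $y$ when $\mathrm{cov}(x,y)\le2\ell$. This graph is definable and connects all the $a_i$. Objects at distance $n$ have a cover of size at most $n(2\ell+1)$, so the distances are unbounded.

*Case 2: always $\mathrm{cov}(a_i,a_j)\le d$.* Call two objects *near* if their block indices differ by at most $d+\ell$. Let $D$ be an inclusion-minimal cover for any pair $x,y$, with $|D|\le d$. We claim that every $z\in D$ is near $x$ or near $y$.

By minimality, some witness meets $D$ only in $z$. If $z$ is near neither $x$ nor $y$, its index lies in a maximal interval $J$ that avoids the indices of $x$ and $y$ and has more than $d+\ell$ elements. Move the witness's entries with indices in $J$ to blocks of $J$ that miss $D$, preserving their places and order. The result is a witness that avoids $D$, a contradiction.

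Put $N=\ell(2(d+\ell)+1)$. Call $z$ a *partner* of $x$ if, for more than $N$ objects $y$, it belongs to an inclusion-minimal cover for $x,y$ of size at most $d$. This is definable. At most $N$ objects are near $z$, so by the claim a partner of $x$ is near $x$.

For every $j>i$, the tuple $\mathbf z_i$ is a witness for $a_i,a_j$, so it meets a smallest cover. Hence, for $i\le m-\ell N$, some entry $z_i$ of $\mathbf z_i$ is a partner of $a_i$. In the second copy, $z_i$ is then a partner of $a_{i+1}$.

Join two objects if one is a partner of the other in either copy. For large $m$, this graph connects $a_1$ to $a_{\lfloor m/2\rfloor}$. Each edge changes the block index by at most $d+\ell+2$ modulo $m$. So the distances are again unbounded. □

If states have few classes, the class sizes behave like counters. Convergence prevents a large one from being counted down, and this yields steady growth.

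**Lemma 8.** *Suppose $R$ is unbounded, its states have boundedly many classes, and every game over $R$ converges. Then there are $L,g\ge1$, $d\ge0$ and an infinite executable sequence of actions with the following property. After a prefix, it splits into periods of $L$ actions. Each period raises the number of active objects by exactly $g$, and at most $d$ objects active at its start are inactive at its end.*

*Proof.* When $A(\mathbf o)$ is executed and $P$ is a class, the objects of $P\setminus\mathbf o$ remain twins. If there are any, their new class is the *heir* of $P$. The heir of the outer class is the outer class.

Fix $K>r$ at least as large as the number of variables in each precondition, and in the regression through one action of each fluent atom and of the twin relation.

*Large classes stay large.* Consider the following game. Target keeps an object in a register and performs actions. Before each action, it replaces the object by a twin that is not an argument. It wins when the object's class has fewer than $K$ elements.

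The class shrinks by at most $r$ per action. So from a class of size $n$ the rank is at least $(n-K)/r$. The rank is finite if, in some continuation, an iterated heir has fewer than $K$ elements. By convergence there is $c\ge K$ such that all iterated heirs of a class larger than $c$ have at least $K$ elements, in every continuation.

Along a history, call a class *heavy* if it has more than $c$ elements or is the heir of a heavy class. Call it *light* otherwise. Heavy classes have at least $K$ elements, and light ones at most $c$.

*Similar histories.* Given a bijection between the classes of two states, tuples *correspond* if they satisfy the same equalities and their entries lie in matched classes. Two histories are *similar* if some bijection between the classes of their states:

- fixes the constants and the outer class;
- preserves heaviness and the sizes of light classes;
- makes corresponding tuples satisfy the same fluent atoms.

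There are finitely many similarity types. By the $K$-pebble game, corresponding tuples satisfy the same formulas with at most $K$ variables.

Let $h,h'$ be similar, let $A(\mathbf o)$ be possible after $h$, and let $\mathbf o'$ correspond to $\mathbf o$. Then $A(\mathbf o')$ is possible after $h'$. Split the objects into *pieces*: the individual arguments, and the nonempty sets $P\setminus\mathbf o$. By the choice of $K$, corresponding pieces are grouped into new classes in the same way, with the same new atoms.

Corresponding new classes are either both heirs of heavy classes, or both made of pieces of equal sizes. So the extended histories are similar, by a bijection that respects heirs. Moreover, the size of a new heavy inner class is the total size of the heavy classes whose heir it is, plus an integer that is the same for $h$ and $h'$.

*A growing cycle.* Take a history whose final state has very many active objects. Mark all inner classes at its end. Going backward, mark a class if it has a marked heir.

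An action changes the marked status only of its arguments. So the number of marked objects rises from zero in steps of at most $r$, and reaches a new maximum many times. At two of these times the prefixes are similar, by a bijection that also preserves marks.

By the preceding step, the segment between these times can be imitated forever. Transport the marks along the bijections. Each repetition adds the same positive number of marked objects, since the change depends only on the arguments. Thus the number of active objects tends to infinity.

*Steady growth.* Identify the classes at the ends of the repetitions through the bijections. Let $v_j$ be the vector of sizes of the heavy inner classes after $j$ repetitions. Then
$$v_{j+1}=\Lambda v_j+w,$$
where $w$ is constant and $\Lambda$ is the matrix of the iterated heir map. This is a partial function on heavy inner classes, undefined when the heir is outer.

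Take as period a number of repetitions for which this function is idempotent, and reuse the notation, so that $\Lambda^2=\Lambda$. For $j\ge1$,
$$v_{j+1}-v_j=\Lambda^j(v_1-v_0)=\Lambda(v_1-v_0).$$
This vector is constant, and is zero outside the classes fixed by $\Lambda$. Light classes have constant size. So every period after the first adds the same number $g$ of active objects, and $g>0$.

Objects in fixed classes stay active unless they are arguments during the period. All other inner classes have constant size. This gives the bound $d$. □

*Proof of Theorem 4.* If a game over $R$ diverges, apply Theorem 1 to $F=R$. If the number of classes is unbounded, apply Lemma 7 and the second part of Theorem 1 to $F=R\times R$. Otherwise take $L,g,d$ from Lemma 8, and put $D=d+g$.

Let $U$ and $V$ be the sets of active objects of the two copies. We represent counter values $n_1,n_2$ by
$$|U\setminus V|=D+gn_1,\qquad |V\setminus U|=D+gn_2 .$$
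A zero test is then a test over $R\times R$.

In a *round* on the first copy, Target chooses $L$ actions. Let $\mathit{In}$ and $\mathit{Out}$ be the objects that enter and leave $U$ between the start and the end of the round. The guard requires that the actions be executable and that
$$|\mathit{Out}|\le d,\qquad|\mathit{In}|=|\mathit{Out}|+g,\qquad|\mathit{In}\cap V|=|\mathit{Out}\cap V|+y,$$
where $y\in\{0,g\}$ is specified by the rule. This guard is a test, by regression and transparency.

With $y=0$ the round increments $n_1$. With $y=g$ it decrements $n_2$, and we allow this only when $n_2>0$. Rounds on the second copy symmetrically increment $n_2$ and decrement $n_1$.

Given a two-counter machine, the game starts with a set-up phase, which ends with a test that both differences have size $D$. It then follows the machine, and Target wins at the halt instruction. The guards ensure that Target can win only if the machine halts.

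Conversely, Target can always carry out the next instruction. In the set-up phase it takes both copies to a period boundary with at least $D$ active objects, renaming exactly $D$ of them to new objects in the second copy. From then on, each copy follows a renaming of the sequence of Lemma 8.

Consider the next period on the first copy. A renaming that fixes $U$ leaves $\mathit{Out}$ unchanged and sends $\mathit{In}$ to any distinct objects outside $U\cup C$. Target chooses $|\mathit{Out}\cap V|+y$ of these in $V\setminus U$, and the rest outside $U\cup V$. This is possible because
$$|\mathit{Out}\cap V|+y\le|\mathit{In}|\le D\le|V\setminus U| .$$
The second copy is symmetric.

So Target wins iff the machine halts. The number of registers does not depend on the machine, and Lemma 2 completes the proof. □

## 8 Conclusions

For resources that can be replicated, can idle and expose their preconditions, controller synthesis is decidable exactly when finite abstractions exist and can be computed. For relational resources, any decision procedure yields a compiler into bounded theories. The class identified by De Giacomo et al. (2018) is thus, up to effective equivalence, the largest decidable class of such resources.

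A decidable extension must give up one of our assumptions. Example 3 gives up replication. One can also hide preconditions. Stocks that are replenished and consumed but never tested lead to single-sided games on counters, which are decidable (Abdulla et al. 2013; see also Alechina et al. 2019). We have not classified these cases. We also leave open whether fewer than four copies suffice in Theorems 2 and 3.
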